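\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\E}{\mathfrak{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sV}{\mathsf{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Stable Graphical Factorization for Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
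Score matching learns the graph of a truncated density from derivatives of its logarithm. On a box, a log-density whose mixed second derivatives are small across all non-edges is close to a sum of clique functions. We ask what becomes of this on a general convex domain. It remains true, uniformly in the shape of the domain, if and only if the graph is chordal. For an arbitrary graph we prove two replacements in terms of the Leray number $L$ of its clique complex. Non-clique derivatives of order at most $L+1$ control the error on every convex domain. Second derivatives alone control it at component-wise distance $r$ from the boundary, at the price of a factor $r^{-(L-1)}$. Strongly log-concave examples show that the order and the exponent are both optimal whenever $L\le 2$ or $L$ equals the clique number.
\end{abstract}

\section{Introduction}

Graphical models for truncated data are often fitted without evaluating the density. The normalizing constant over a domain $\D\subset\R^m$ is out of reach, so the graph is read from derivatives of the log-density, where that constant does not appear. Derivatives are local, whereas factorization over a graph is a global property. On a box, the Hammersley--Clifford theorem connects the two in a stable way.

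\citet{yu20} extended score matching to general domains by weighting each coordinate of the score with a component-wise distance to the boundary. They point out that their interaction graph encodes conditional independence when $\D$ is a product set. On other domains the truncation itself creates dependence. The graph can then only assert that the density is a product of clique functions \emph{on} $\D$. This suggests a question. If each coordinate of the score depends only weakly on the non-neighbors of its node, must the density be close to such a product, and how do the component-wise distances enter the bound?

\subsection{Scores and Factorization}

Score matching \citep{hyv05} has been used to select graphs in parametric families \citep{lin16} and in nonparametric models on bounded domains \citep{fan26}. For a smooth positive density $p$ on $\R^m$, a missing edge $ij$ corresponds to $\partial_i\partial_j\log p\equiv0$ \citep{spa18}. \citet{bap24} use the mean square of this derivative as an edge statistic, and relate it to the conditional mutual information of the pair.

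Work on restricted supports has concentrated on exact statements. Without positivity, the Markov properties need not imply factorization \citep{mou74}. \citet{gei06} characterize factorization on finite state spaces, \citet{kah24} treat lattice supports, and \citet{pet15} characterizes the intersection property. For the empty graph, the passage from local to global additivity is studied in utility theory \citep{cha93}. For smooth functions on an open convex set, exact factorization follows from the Ehrenpreis--Malgrange--Palamodov theory of constant-coefficient systems \citep[Chapter~7]{hor90}, which does not supply constants free of the shape of the set. Whether the factors can be chosen log-concave is a separate question \citep{gri84,kub22}.

The closest quantitative result we know is the Bramble--Hilbert lemma of \citet{dek04}. It bounds the distance to polynomials, with a constant independent of the convex domain, when \emph{all} derivatives of a given order are small. Here most derivatives are unconstrained, and the approximating space has infinite dimension. To our knowledge, estimates uniform in the domain have not been considered in this setting.

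\subsection{A Topological Answer for Convex Domains}

Let $f$ be a smooth function, such as a log-density, on a convex domain of diameter $R$. Suppose that $|\partial_i\partial_jf|\le\epsilon$ for all non-edges $ij$ of a graph $G$. On a box, $f$ is within $C_mR^2\epsilon$ of a sum of clique functions, for every $G$. We show that this bound extends to all convex domains exactly when $G$ is chordal. For any other graph, a single analytic log-density can have $\epsilon\to0$ along a sequence of domains while staying at a fixed total variation distance from the model.

Our bounds for general graphs depend on the topology of $G$. Its Leray number $L$ is one more than the largest dimension in which the clique complex of an induced subgraph has homology. We prove that the distance to the model is always controlled by the derivatives across non-cliques of size at most $L+1$. The constant depends only on $m$. The result also holds in weighted $L^2$ norms on unbounded domains, including the weights that \citet{yu20} use for truncated Gaussians.

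If only second derivatives are controlled, we obtain the bound
\[
C_mR^2\,(R/r)^{L-1}\,\epsilon
\]
on the set where all component-wise distances exceed $r$. Thus thinness costs nothing for a tree, costs $1/r$ for a square grid, and costs $1/r^2$ for the octahedron. We prove matching lower bounds for all graphs with $L\le2$ and all graphs whose clique number equals $L$. This covers every value of $L$ and every graph without a clique of size four. For the remaining graphs our upper and lower bounds may differ.

\subsection{Organization of the Paper}

Section~\ref{sec:pre} reviews the component-wise distance, the case of a box and the Leray number. Section~\ref{sec:upper} states the upper bounds, and Section~\ref{sec:lower} the lower bounds. The longer arguments are collected in Appendix~\ref{sec:proofs}.

\subsection{Notation}

Throughout, $G$ is a graph on $V=\{1,\dots,m\}$ that is not complete. A non-edge is a pair of distinct non-adjacent vertices. The set $\Delta$ of all cliques, including the empty one, is the \emph{clique complex}. For $W\subseteq V$, the cliques contained in $W$ form $\Delta[W]$.

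For $I\subseteq V$ we write $x_I=(x_j)_{j\in I}$ and $\partial_I=\prod_{j\in I}\partial_j$. A multi-index $\beta$ has order $|\beta|$ and support $\supp\beta=\{j:\beta_j>0\}$. The standard basis vectors are $e_j$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|_{\mathrm{op}}$ is the spectral norm. Smooth means $C^\infty$. Constants $C_m$ depend only on $m$ and may change from line to line. A maximum over the empty set is zero.

\section{Preliminaries}\label{sec:pre}

Let $\D\subseteq\R^m$ be non-empty, open and convex. We write $\cS_G(\D)$ for the space of functions
\[
s(x)=\sum_{A\in\Delta}s_A(x_A),\qquad x\in\D,
\]
where each $s_A$ is smooth on the corresponding projection of $\D$. A density \emph{factorizes on $\D$} if it has the form $\mathbf 1_\D(x)\prod_{A\in\Delta}\psi_A(x_A)$ with measurable $\psi_A\ge0$.

\subsection{Score Matching with Component-wise Distances}

On a convex domain, the component-wise distances of \citet{yu20} are
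\[
\varphi_j(x)=\sup\{t\ge0:\ x+te_j\in\D\text{ and }x-te_j\in\D\},\qquad j\in V.
\]
Given truncation points $T_j\in(0,\infty)$ and powers $\alpha_j\ge0$, their loss for a true density $p_0$ is
\begin{equation}\label{eq:loss}
J(p)=\frac12\sum_{j=1}^m\int_\D p_0\,\min\{T_j,\varphi_j\}^{\alpha_j}\,(\partial_j\log p-\partial_j\log p_0)^2\,dx .
\end{equation}
The $j$th summand involves only the score $\partial_j\log p$. The derivative $\partial_i\partial_j\log p$ measures how this score depends on $x_i$. In a truncated Gaussian model it is minus the $(i,j)$ entry of the interaction matrix.

Convexity of $\D$ makes each $\min\{T_j,\varphi_j\}$ concave. For $r>0$ we put
\[
\D_r=\Big\{x\in\D:\min_j\varphi_j(x)>r\Big\}=\bigcap_{j\in V}(\D+re_j)\cap(\D-re_j).
\]
This set is again open and convex.

\subsection{Factorization on Boxes}

For smooth $f$ on $\D$, let
\[
\epsilon_G(f)=\max_{ij\text{ non-edge}}\ \sup_\D|\partial_i\partial_jf|.
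\]
Suppose $\D$ is a box of diameter $R$, and let $E_j$ freeze the $j$th argument at some fixed value. The usual proof of the Hammersley--Clifford theorem \citep{lau96} expands
\[
f=\sum_{I\subseteq V}\ \prod_{j\in I}(1-E_j)\prod_{j\notin I}E_j\,f .
\]
The term indexed by $I$ depends only on $x_I$. If $I$ contains a non-edge, that term is at most $2^{|I|-2}R^2\epsilon_G(f)$ in absolute value. Therefore
\begin{equation}\label{eq:box}
\inf_{s\in\cS_G(\D)}\ \sup_\D|f-s|\le C_mR^2\,\epsilon_G(f).
\end{equation}
The argument evaluates $f$ at points that mix the coordinates of two points of $\D$. Such points need not lie in a general convex domain.

\subsection{The Leray Number of a Graph}

We use reduced simplicial homology with real coefficients. A $(k-1)$-cycle of $\Delta$ is a linear combination of oriented cliques of size $k$ whose boundary is zero.

\begin{definition}
The \emph{Leray number} $L=L(G)$ is the largest $k$ such that $\widetilde H_{k-1}(\Delta[W])\ne0$ for some $W\subseteq V$. The number $L_0(G)$ is defined in the same way, with the additional requirement that $W$ contain no clique of size $k+1$.
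\end{definition}

Taking $W$ to be a non-edge gives $1\le L_0\le L$, and $L$ is at most the clique number. Algebraically, $L+1$ is the Castelnuovo--Mumford regularity of the ideal generated by the symbols of the operators $\partial_i\partial_j$ over all non-edges; see \citet{kal06}.

\begin{example}[Chordal graphs]\label{ex:chordal}
We have $L=1$ if and only if $G$ is chordal \citep{fro90}, however large its cliques are. If $G$ is not chordal, an induced cycle of length at least four gives $L_0\ge2$. Hence $L_0=L$ whenever $L\le2$.
\end{example}

\begin{example}[Graphs with small cliques]
If $L$ equals the clique number, then $L_0=L$ by definition. Together with Example~\ref{ex:chordal}, this gives $L_0=L$ for every graph without a clique of size four. For instance, square grids have $L=2$.
\end{example}

\begin{example}[Cross-polytopes]
Remove a perfect matching from the complete graph on $2k$ vertices. The clique complex is a sphere of dimension $k-1$, so $L_0=L=k$. The cases $k=2$ and $k=3$ are the four-cycle and the octahedron.
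\end{example}

\section{Stable Factorization for Convex Domains}\label{sec:upper}

\subsection{Assumption on the Domain}

Beyond convexity we need only a length scale. It may come from the domain or from a weight.

\begin{definition}
A norm on functions on $\D$ is \emph{admissible at scale $R$} in either of the following cases.
\begin{itemize}
\item[(N1)] $\|g\|=\sup_\D|g|$, and $\D$ has diameter at most $R$.
\item[(N2)] $\|g\|^2=\int_\D g^2w\,dx$, where $w>0$ and $\log w(x)+|x|^2/(2R^2)$ is concave on $\D$.
\end{itemize}
\end{definition}

Condition (N2) allows unbounded domains. It holds for $w=p_0$ when $-\nabla^2\log p_0\succeq R^{-2}\mathbf I$, as is the case for a truncated Gaussian whose interaction matrix has eigenvalues at least $R^{-2}$. It then also holds for each weight $p_0\min\{T_j,\varphi_j\}^{\alpha_j}$ in \eqref{eq:loss}. We impose no lower bound on the width of $\D$ or on the probability that survives truncation.

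\subsection{A Bound Free of the Shape of the Domain}

\begin{theorem}\label{thm:main}
Let $\D$ be open and convex, and let $\|\cdot\|$ be admissible at scale $R$. For every smooth $f$ on $\D$ there is $s\in\cS_G(\D)$ such that
\begin{equation}\label{eq:main}
\|f-s\|\le C_m\max\big\{R^{|I|}\,\|\partial_If\|:\ I\subseteq V,\ I\notin\Delta,\ |I|\le L(G)+1\big\}.
\end{equation}
\end{theorem}

The proof assigns to each set $I$ the differential form $\partial_If\,dx_I$. This turns the simplicial coboundary of $\Delta$ into the exterior derivative, up to errors that are derivatives across non-cliques. We remove the errors one degree at a time by solving equations $d\eta=\omega$ on the axis-parallel sections of $\D$. Such equations can be solved on convex sets with bounds independent of their shape. The vanishing of homology lets the process start in degree $L$.

\subsection{Chordal Graphs}

For chordal graphs, \eqref{eq:main} involves only second derivatives. In the supremum norm the constant can then be made explicit. Let $\mathbf H_Gf$ be the Hessian of $f$ with its diagonal and edge entries replaced by zero.

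\begin{theorem}\label{thm:chordal}
Let $G$ be chordal with $N\le m$ maximal cliques, and let $\D$ be open and convex with diameter at most $R$. For every smooth $f$ there is $s\in\cS_G(\D)$ such that
\[
\sup_\D|f-s|\le (N-1)\,R^2\sup_\D\|\mathbf H_Gf\|_{\mathrm{op}}.
\]
\end{theorem}

\begin{corollary}\label{cor:stat}
Let $G$ be chordal, and let $p_0$ be a smooth positive density on an open convex set $\D$.
\begin{itemize}
\item[(a)] If $\D$ has diameter at most $R$, some density $p$ that factorizes on $\D$ satisfies
\[
\mathrm{KL}(p_0\,\|\,p)\le\tfrac12(m-1)^2R^4\sup_\D\|\mathbf H_G\log p_0\|_{\mathrm{op}}^2 .
\]
\item[(b)] If $-\nabla^2\log p_0\succeq R^{-2}\mathbf I$, some $s\in\cS_G(\D)$ satisfies
\[
\mathbb E_{p_0}(\log p_0-s)^2\le C_mR^4\max_{ij\text{ non-edge}}\mathbb E_{p_0}(\partial_i\partial_j\log p_0)^2 .
\]
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
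For (a), assume the right side is finite and take $s$ from Theorem~\ref{thm:chordal} with $f=\log p_0$. Put $Y=s-f$ and $p\propto e^s$. By Hoeffding's lemma,
\[
\mathrm{KL}(p_0\,\|\,p)=\log\mathbb E_{p_0}e^Y-\mathbb E_{p_0}Y\le\tfrac12\sup Y^2 .
\]
Part (b) is Theorem~\ref{thm:main} with $w=p_0$ and $L=1$.
\end{proof}

\subsection{Second Derivatives and the Component-wise Distance}

For general graphs, the higher derivatives in \eqref{eq:main} can be traded for room to move along the coordinate axes. The component-wise distances measure that room.

\begin{theorem}\label{thm:interior}
Let $\D$ be open and convex with diameter at most $R$, and suppose that $\D_r\neq\varnothing$. For every smooth $f$ on $\D$ there is $s\in\cS_G(\D_r)$ such that
\begin{equation}\label{eq:interior}
\sup_{\D_r}|f-s|\le C_mR^2\,(R/r)^{L(G)-1}\,\epsilon_G(f).
\end{equation}
\end{theorem}

Here $\epsilon_G(f)$ is computed on $\D$, and $s$ may depend on $r$.

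\section{Sharpness of the Bounds}\label{sec:lower}

\subsection{A Four-Cycle Example}

Let $G$ have the edges $12$, $23$, $34$ and $41$. Put $t=x_1+x_2+x_3+x_4$ and $u=x_1-x_2+x_3-x_4$, and consider
\[
f=e^{t}\cos u\qquad\text{on}\qquad\{x\in(-1,1)^4:\ |u|<r\}.
\]
The derivatives across the two non-edges are
\[
\partial_1\partial_3f=-2e^t\sin u,\qquad \partial_2\partial_4f=2e^t\sin u,
\]
and both are $O(r)$. By Theorem~\ref{thm:chordal}, $f$ is within $O(r)$ of a clique sum for each of the two graphs obtained by adding a chord.

However, $f$ is not close to a clique sum for $G$. Take successive differences with a small fixed step $\tau$ in the directions $e_3+e_4$, $e_4+e_1$, $e_1+e_2$ and $e_2+e_3$. None of these changes $u$, so $\tau$ need not shrink with $r$. Each difference annihilates the functions of one edge. Their product therefore annihilates every clique sum, while it multiplies $f$ by $(e^{2\tau}-1)^4$.

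As Theorem~\ref{thm:main} predicts, a third derivative detects the problem: $\partial_1\partial_2\partial_3f=2e^t(\cos u-\sin u)$ is not small.

\subsection{General Graphs}

The next theorem builds such an example from any cycle counted by $L_0$.

\begin{theorem}\label{thm:lower}
Let $k=L_0(G)$. There are a real-analytic function $f$ on $\R^m$, a linear subspace $\Lambda$, and constants $c,C>0$ and $r_0\in(0,1)$ with the following properties. For $0<r\le r_0$, put
\[
\E(r)=\{x\in(-1,1)^m:\ \dist(x,\Lambda)<r\}.
\]
\begin{itemize}
\item[(a)] If $\supp\beta\notin\Delta$ and $|\beta|\le k+1$, then $|\partial^\beta f|\le Cr^{k+1-|\beta|}$ on $\E(r)$.
\item[(b)] If $s$ is a sum of measurable clique functions with values in $[-\infty,\infty)$, then
\[
\vol\big\{x\in\tfrac12\E(r):\ |f(x)-s(x)|\ge c\big\}\ge c\,\vol\E(r).
\]
\item[(c)] The density $p_r\propto e^f\mathbf 1_{\E(r)}$ satisfies $-\nabla^2\log p_r\succeq\mathbf I$. Its total variation distance from every density that factorizes on $\E(r)$ is at least $c$.
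\end{itemize}
\end{theorem}

Integrating (a) along segments shows that each score $\partial_j\log p_r$ is uniformly within $O(r^{k-1})$ of a function of $x_j$ and its neighbors. For $k\ge2$, the scores in \eqref{eq:loss} can thus be matched node by node with vanishing error, although no density in the model approaches $p_r$.

\begin{corollary}\label{cor:sharp}
Let $k=L_0(G)$.
\begin{itemize}
\item[(a)] For either type of norm, \eqref{eq:main} is false if its right side is restricted to derivatives of order at most $k$. This remains so if all $\partial^\beta$ with $|\beta|\le k$ and $\supp\beta\notin\Delta$ are included.
\item[(b)] The exponent in \eqref{eq:interior} cannot be replaced by a number smaller than $k-1$.
\item[(c)] The estimate \eqref{eq:box} holds on all bounded convex domains, with a constant independent of the domain, if and only if $G$ is chordal.
\end{itemize}
In particular, when $L_0=L$, the optimal order is $L+1$ and the optimal exponent is $L-1$.
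\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $\D=\E(r)$. Use (N1) with $R=2\sqrt m$, or (N2) with $w=p_r$ and $R=1$. By Theorem~\ref{thm:lower}(b), and because $f$ is bounded on the cube, $\inf_s\|f-s\|$ is bounded away from zero. The derivatives in (a) are $O(r)$, which proves (a).

For (b), note that $\frac12\E(r)\subseteq\D_{r/2}$ and $\epsilon_G(f)\le Cr^{k-1}$, and let $r\to0$. Part (c) follows from (a), Theorem~\ref{thm:main} and Example~\ref{ex:chordal}.
\end{proof}

The blow-up can also occur within a single domain.

\begin{example}[A fixed domain]
Suppose $k=L_0(G)\ge2$, and join a new vertex with coordinate $y$ to all vertices of $G$. This leaves the Leray number unchanged. On the bounded convex domain
\[
\{(x,y):\ 0<y<r_0,\ x\in\E(y)\},
\]
the function $y^{1-k}f(x)$ has bounded derivatives across all non-edges. A clique sum for the new graph restricts, at $y=r$, to a clique sum for $G$. Its error is therefore at least $cr^{1-k}$ somewhere on $\frac12\E(r)\times\{r\}$. Thus no clique sum lies at a finite uniform distance from $y^{1-k}f(x)$.
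\end{example}

\section{Conclusion}

On a box, small pairwise interactions across the non-edges certify that a density is close to a graphical model. Over all convex domains, this holds precisely for chordal graphs. For other graphs one can examine interactions of order up to $L+1$, or pay the power $L-1$ of the reciprocal component-wise distance.

Two questions remain. When $L_0<L$, we have only placed the optimal order between $L_0+1$ and $L+1$, and the optimal exponent between $L_0-1$ and $L-1$. Also, outside Theorem~\ref{thm:chordal} we have not tracked the dependence of the constants on $m$, which would matter in high-dimensional applications.

\appendix
\section{Proofs}\label{sec:proofs}

For $U\subseteq V$, a \emph{$U$-form} of degree $q$ is a sum $\sum\omega_I\,dx_I$ over the $q$-element sets $I\subseteq U$, with coefficients smooth on $\D$. Here $dx_I$ is the wedge product in increasing order. The norm of a form is the largest norm of its coefficients. We write $d_U$ for the exterior derivative in the variables $x_U$, and $\omega|_U$ for $\omega$ with all terms containing some $dx_j$, $j\notin U$, deleted. For $U\subseteq U'$ we have $(d_{U'}\omega)|_U=d_U(\omega|_U)$.

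The first lemma is a weighted, sectionwise version of the averaged homotopy formula of \citet{iwa93}.

\begin{lemma}\label{lem:poincare}
Let $\|\cdot\|$ be admissible at scale $1$, and let $U\subseteq V$. There are linear maps $\sK_U$ and $\sM_U$ with the following properties. The map $\sK_U$ lowers the degree of $U$-forms by one, and $\|\sK_U\omega\|\le C_m\|\omega\|$. The map $\sM_U$ sends smooth functions to smooth functions of $x_{V\setminus U}$. For $U$-forms $\omega$ of positive degree and smooth functions $g$,
\[
\omega=d_U\sK_U\omega+\sK_Ud_U\omega,\qquad g=\sM_Ug+\sK_Ud_Ug .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
The case $U=\varnothing$ is trivial. Otherwise write $x=(y,a)$ with $y=x_U$, and let $B_a=\{y:(y,a)\in\D\}$. Under (N1) put $w=1$. In both cases $w$ is continuous. The mass $Z(a)=\int_{B_a}w(y,a)\,dy$ is finite, positive and log-concave \citep{pre73}, so it is continuous on the open projection of $\D$. Put $w_a=w(\cdot,a)/Z(a)$.

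Given $a_0$, choose a smooth probability density $\nu\le2w_{a_0}$ with compact support in $B_{a_0}$. For $a$ near $a_0$, its support lies in $B_a$ and $\nu\le3w_a$. A locally finite smooth partition of unity in $a$ combines these choices into a smooth family of probability densities $\nu_a\le3w_a$. For $\omega$ of degree $q\ge1$, set
\[
\sK_U\omega(y,a)=\int\nu_a(y')\int_0^1t^{q-1}\,\iota_{y-y'}\,\omega\big(ty+(1-t)y',a\big)\,dt\,dy',
\]
where $\iota$ denotes contraction, and set $\sM_Ug(a)=\int\nu_a(y')g(y',a)\,dy'$. Both expressions are smooth, since locally they are finite sums of integrals over fixed compact sets. The two identities are Poincar\'e's homotopy formula on $B_a$ with center $y'$, averaged over $y'$.

Under (N1) the norm bound follows from $|y-y'|\le1$. Under (N2), fix $t\in(0,1)$ and put $z=ty+(1-t)y'$. Strong concavity gives
\[
w_a(y)^tw_a(y')^{1-t}\le w_a(z)\,e^{-t(1-t)|y-y'|^2/2}.
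\]
Since $ue^{-u/2}\le1$ for $u\ge0$, it follows that
\[
|y-y'|^2\,w_a(y)\,w_a(y')\le\frac{w_a(z)}{t(1-t)}\;w_a(y)^{1-t}w_a(y')^{t}.
\]
Let $g$ be a coefficient of $\omega$, and let $Q=g(\cdot,a)^2w_a$, extended by zero. Integrating first in $y'$ gives $\iint Q(z)w_a(y)\le(1-t)^{-m}\int Q$. Likewise, $\iint Q(z)w_a(y')\le t^{-m}\int Q$. By H\"older's inequality and the bound $t^{-t}(1-t)^{-(1-t)}\le2$,
\[
\iint|y-y'|^2g(z,a)^2\,w_a(y)\,\nu_a(y')\,dy\,dy'\le\frac{3\cdot2^m}{t(1-t)}\int g(y,a)^2w_a(y)\,dy .
\]
Multiply by $Z(a)$ and integrate over $a$. Jensen's inequality in $y'$ and Minkowski's inequality in $t$ now give the norm bound, because $\int_0^1\{t(1-t)\}^{-1/2}dt=\pi$.
\end{proof}

We prove Theorem~\ref{thm:main} in a form that allows the variables of one clique to be held fixed. The theorem is the case $A=\varnothing$.

\begin{proposition}\label{prop:link}
Let $\|\cdot\|$ be admissible at scale $R$, and let $A\in\Delta$. For smooth $f$, put
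\[
\eta=\max\big\{R^{|I|}\|\partial_If\|:\ I\subseteq V\setminus A,\ A\cup I\notin\Delta,\ |I|\le L+1\big\}.
\]
Then there is $s\in\cS_G(\D)$ with $\|f-s\|\le C_m\eta$.
\end{proposition}

The proof uses the cochains of the standard cubical subdivision of the cone over a simplicial complex \citep{buc15}. The descent in Step~4 is modeled on the \v Cech--de Rham argument \citep{bot82}.

\begin{proof}[Proof of Proposition~\ref{prop:link}]
After rescaling we may assume $R=1$, and we may assume $\eta<\infty$. Put
\[
V_0=V\setminus A,\qquad\Gamma=\{F\subseteq V_0:\ A\cup F\in\Delta\},\qquad U_F=V_0\setminus F,\qquad d=d_{V_0}.
\]

\emph{Step 1: A cochain complex.} Let $\cC^q$ have as a basis the symbols $[F,I]$ with $F\cap I=\varnothing$, $F\cup I\in\Gamma$ and $|I|=q$. We call $F$ the \emph{label} of the symbol. Symbols with $F\cup I\notin\Gamma$ are read as zero. Define signs by $dx_j\wedge dx_I=\varepsilon(j,I)\,dx_{I\cup j}$, and set
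\[
\delta[F,I]=\sum_{j\in V_0\setminus(F\cup I)}\varepsilon(j,I)\,[F,I\cup j]-\sum_{j\in F}\varepsilon(j,I)\,[F\setminus j,I\cup j].
\]
Adding two indices to $I$ in the two possible orders gives opposite signs, so $\delta^2=0$. The element $\zeta=\sum_{F\in\Gamma}[F,\varnothing]$ satisfies $\delta\zeta=0$. Indeed, $[F,\{j\}]$ arises with sign $+1$ from $[F,\varnothing]$ and with sign $-1$ from $[F\cup j,\varnothing]$.

The map $\delta$ never enlarges a label. Hence, if $\mathcal F\subseteq\Gamma$ is closed under taking subsets, the symbols with labels in $\mathcal F$ span a subcomplex $\cC(\mathcal F)$. We write $\cC_F$ for the subcomplex whose labels are the subsets of $F$.

Suppose $F$ is maximal in $\mathcal F$. The quotient $\mathcal Q_F=\cC(\mathcal F)/\cC(\mathcal F\setminus\{F\})$ has the basis $[F,I]$, and only the first sum in $\delta$ survives. This is the augmented cochain complex of $\Delta[W]$, where $W$ is the set of vertices outside $A\cup F$ that are adjacent to all of $A\cup F$. Its cohomology in degree $L+1$ is $\widetilde H^{L}(\Delta[W])$, which vanishes by the definition of $L$. The long exact sequence and induction on $|\mathcal F|$ give
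\begin{equation}\label{eq:vanish}
H^{L+1}(\cC(\mathcal F))=0\qquad\text{for every such }\mathcal F .
\end{equation}

\emph{Step 2: Truncation at degree $L$.} Put $\cT^q=\cC^q$ for $q<L$, and $\cT^L=\cC^L\cap\ker\delta$. We claim that each $\cT^q$ has a labeled basis with the following property:
\begin{equation}\label{eq:basis}
\text{for every $F\in\Gamma$, the basis elements with labels contained in $F$ span $\cT^q\cap\cC_F$.}
\end{equation}
For $q<L$, use the symbols. For $q=L$, choose for each $F$ a basis of the degree-$L$ cocycles of $\mathcal Q_F$, and regard each member $c$ as a combination of symbols $[F,I]$. Then $\delta c$ is a cocycle whose labels are proper subsets of $F$. By \eqref{eq:vanish}, $\delta c=\delta c'$ for some $c'$ whose labels are also proper subsets of $F$. Give the cocycle $c-c'$ the label $F$.

These cocycles are linearly independent, as one sees by looking at a label of largest size in a linear relation. Now take any element of $\cT^L\cap\cC_F$, and let $F'$ be a label of largest size occurring in it. Its part with label $F'$ is a cocycle of $\mathcal Q_{F'}$. Subtracting a combination of the chosen elements with label $F'$ removes this part and changes only parts with smaller labels. Repeating this proves \eqref{eq:basis}.

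Fix these bases. Below, $O(\eta)$ denotes a form of norm at most a constant times $\eta$. The constant may depend on $m$, the bases and the cochain under consideration, but not on $f$, $\D$ or $w$.

\emph{Step 3: From cochains to forms.} Define a linear map $\Phi$ by
\[
\Phi[\varnothing,I]=\partial_If\,dx_I,\qquad \Phi[F,I]=0\quad\text{for }F\ne\varnothing .
\]
For the empty label,
\[
(d\Phi-\Phi\delta)[\varnothing,I]=\sum_{j\in V_0\setminus I:\ I\cup j\notin\Gamma}\partial_{I\cup j}f\ dx_j\wedge dx_I ,
\]
which is $O(\eta)$ when $|I|\le L$. For a label $\{j\}$, we have $(d\Phi-\Phi\delta)[\{j\},I]=\partial_{I\cup j}f\,dx_j\wedge dx_I$. This is deleted by restriction to $U_F$ whenever $j\in F$. For larger labels both terms vanish. Consequently,
\begin{equation}\label{eq:almost}
(d\Phi c-\Phi\delta c)|_{U_F}=O(\eta)\qquad\text{for }c\in\cC^q\cap\cC_F,\quad q\le L .
\end{equation}

\emph{Step 4: Descent.} We construct linear maps $\Psi_q$ from $\cT^q$ to $V_0$-forms of degree $q-1$, for $q=L,\dots,1$. With $\omega_L=\Phi$ and $\omega_q=\Phi-\Psi_{q+1}\delta$ for $q<L$, we show by downward induction that
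\begin{equation}\label{eq:closed}
(d\,\omega_qc)|_{U_F}=O(\eta)\qquad\text{for }c\in\cT^q\cap\cC_F .
\end{equation}
For $q=L$ this is \eqref{eq:almost}, because $\delta c=0$.

Assume \eqref{eq:closed} for some $q\ge1$. For a basis element $b$ of $\cT^q$ with label $F$, define
\[
\Psi_qb=\sK_{U_F}\big((\omega_qb)|_{U_F}\big).
\]
By Lemma~\ref{lem:poincare} and \eqref{eq:closed},
\[
(\omega_qb-d\Psi_qb)|_{U_F}=\sK_{U_F}\big((d\,\omega_qb)|_{U_F}\big)=O(\eta).
\]
Since $F'\subseteq F$ implies $U_F\subseteq U_{F'}$, property \eqref{eq:basis} extends the estimate $(\omega_qb-d\Psi_qb)|_{U_F}=O(\eta)$ to every $b\in\cT^q\cap\cC_F$.

Now let $c\in\cT^{q-1}\cap\cC_F$. Then $\delta c\in\cT^q\cap\cC_F$, and $\omega_q\delta c=\Phi\delta c$ because $\delta^2=0$. Hence
\[
d\,\omega_{q-1}c=(d\Phi c-\Phi\delta c)+(\omega_q\delta c-d\Psi_q\delta c).
\]
Both brackets are $O(\eta)$ after restriction to $U_F$. This proves \eqref{eq:closed} for $q-1$.

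\emph{Step 5: The clique functions.} Put $g_F=\omega_0[F,\varnothing]$ for $F\in\Gamma$. Since $\delta\zeta=0$,
\[
\sum_{F\in\Gamma}g_F=\omega_0\zeta=\Phi\zeta=f .
\]
The function $s_F=\sM_{U_F}g_F$ depends only on $x_{A\cup F}$, and $A\cup F$ is a clique. By Lemma~\ref{lem:poincare} and \eqref{eq:closed},
\[
g_F-s_F=\sK_{U_F}d_{U_F}g_F=O(\eta).
\]
Take $s=\sum_Fs_F$. There are finitely many pairs $(G,A)$ for each $m$, so the constant can be chosen to depend only on $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
A chordal graph has at most $m$ maximal cliques. They can be arranged in a tree so that those containing any given vertex form a subtree \citep{bla93}. For adjacent cliques $A\sim B$, let $V_{AB}$ consist of the vertices whose subtree lies entirely on the side of $B$. Then $V$ is the disjoint union of $V_{AB}$, $A\cap B$ and $V_{BA}$, and no edge of $G$ joins $V_{AB}$ to $V_{BA}$. For fixed $A$, the sets $V_{AB}$ partition $V\setminus A$.

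For each clique $S$, choose a smooth map $\sigma_S:\D\to\D$ that depends only on $x_S$ and preserves $x_S$. The barycenters of the densities $\nu_a$ in the proof of Lemma~\ref{lem:poincare}, with $U=V\setminus S$, give such a map. Define
\[
\xi_{AB}=\sum_{j\in V_{AB}}\partial_jf\,dx_j,\qquad
g_A(x)=f(x)-\sum_{B\sim A}\int_{[\sigma_{A\cap B}x,\ x]}\xi_{AB}.
\]
On a segment along which $x_{A\cap B}$ is constant, $\xi_{AB}+\xi_{BA}$ agrees with $df$. The tree has $N-1$ edges, so
\[
\sum_Ag_A=f+\sum_{\{A,B\}:\,A\sim B}f\circ\sigma_{A\cap B}.
\]
Thus the function $s=\sum_Ag_A\circ\sigma_A-\sum_{\{A,B\}:\,A\sim B}f\circ\sigma_{A\cap B}$ lies in $\cS_G(\D)$, and
\[
f-s=\sum_A(g_A-g_A\circ\sigma_A).
\]

Fix $A$ and $x$, and put $x'=\sigma_Ax$. Then $\sigma_{A\cap B}x'=\sigma_{A\cap B}x$, and $f(x)-f(x')=\sum_{B\sim A}\int_{[x',x]}\xi_{AB}$. By Stokes' theorem, $g_A(x)-g_A(x')$ is the sum over $B\sim A$ of the integrals of $d\xi_{AB}$ over the triangles with vertices $\sigma_{A\cap B}x$, $x'$ and $x$. On such a triangle $x_{A\cap B}$ is constant, so $d\xi_{AB}$ restricts to
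\[
\sum_{i\in V_{BA}}\ \sum_{j\in V_{AB}}\partial_i\partial_jf\ dx_i\wedge dx_j .
\]
Its coefficients form a submatrix of $\mathbf H_Gf$. On orthonormal vectors $u,v$, its absolute value is therefore at most
\[
\|\mathbf H_Gf\|_{\mathrm{op}}\big(|u_{V_{BA}}|\,|v_{V_{AB}}|+|v_{V_{BA}}|\,|u_{V_{AB}}|\big)\le\|\mathbf H_Gf\|_{\mathrm{op}} .
\]
There are $2(N-1)$ triangles in all, each of area at most $R^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interior}]
Put $\rho=r/m\le R$ and $\epsilon=\epsilon_G(f)$. For $x\in\D_r$, the points $x\pm re_j$ lie in $\D$. By convexity, so does the cube $x+[-\rho,\rho]^m$.

Let $\gamma$ be a smooth probability density supported in $(-\rho,\rho)$ with $\int|\gamma'|\le C/\rho$, where $C$ is universal. Let $S_j$ average the $j$th variable against $\gamma$. On $\D_r$ we have
\[
f=\sum_{A\subseteq V}f_A,\qquad f_A=\prod_{j\in A}(1-S_j)\prod_{j\notin A}S_j\,f .
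\]
We use two one-dimensional facts. First, $1-S_j$ equals $\partial_j$ followed by convolution with a signed measure on $[-\rho,\rho]$ of total variation at most $\rho$. Second, $\partial_jS_j$ is convolution with a signed measure on $[-\rho,\rho]$ of total variation at most $C/\rho$.

Suppose $I\cap A=\varnothing$ and $A\cup I$ contains a non-edge $\{i,j\}$. Apply the first fact to the indices in $A\cap\{i,j\}$, and the second to those in $I\setminus\{i,j\}$. This expresses $\partial_If_A$ as a convolution of $\partial_i\partial_jf$, and gives
\begin{equation}\label{eq:smooth}
\sup_{\D_r}|\partial_If_A|\le C_m\,\epsilon\,\rho^{|A\cap\{i,j\}|-|I\setminus\{i,j\}|}=C_m\,\epsilon\,\rho^{2-|I|}.
\end{equation}
If $A\notin\Delta$, taking $I=\varnothing$ shows that $|f_A|\le C_m\epsilon\rho^2$. If $A\in\Delta$, apply Proposition~\ref{prop:link} to $f_A$ on $\D_r$. By \eqref{eq:smooth}, $f_A$ is within
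\[
C_m\,\epsilon\max_{1\le q\le L+1}R^q\rho^{2-q}=C_m\,\epsilon\,R^2(R/\rho)^{L-1}
\]
of a member of $\cS_G(\D_r)$. Summing over $A$ proves \eqref{eq:interior}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $W\subseteq V$ with no clique of size $k+1$, together with a non-zero $(k-1)$-cycle $z=(z_J)$ of $\Delta[W]$. Here $J$ ranges over the $k$-element subsets of $W$ in increasing order, and $z_J=0$ unless $J\in\Delta$. Let $\Theta\subset\R^W$ consist of the vectors $(\pi(j))_{j\in W}$, where $\pi$ is a polynomial of degree less than $k$. By interpolation, any $k$ coordinates of a vector in $\Theta$ can be prescribed freely.

\emph{Step 1: A polynomial attached to the cycle.} We construct a non-zero homogeneous polynomial $P$ of degree $k$ on $\R^W$ that is invariant under translation by $\Theta$ and whose monomials are all supported on cliques. Such polynomials are known as stresses \citep{lee96}; we include a construction for completeness.

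The full simplex on $W$ is acyclic, so $z$ is the boundary of a chain $(b_I)$ on the $(k+1)$-element subsets of $W$. For $|J|=k$, let $\sV_J>0$ be the Vandermonde determinant with rows $(1,j,\dots,j^{k-1})$, $j\in J$. For $I=\{i_0<\dots<i_k\}$, put
\[
\ell_I(x)=\sum_{a=0}^k(-1)^a\,\sV_{I\setminus i_a}\,x_{i_a},
\qquad
P=\sum_I\frac{b_I\,\ell_I^k}{\prod_{a=0}^k\sV_{I\setminus i_a}} .
\]
The form $\ell_I$ is the determinant with rows $(x_i,1,i,\dots,i^{k-1})$, $i\in I$, so it vanishes on $\Theta$. Hence $P$ is invariant under $\Theta$.

For $J=I\setminus i_a$, the summand indexed by $I$ contributes $k!\,(-1)^{k(k+1)/2}(-1)^ab_I/\sV_J$ to the coefficient of $\prod_{j\in J}x_j$. Summing over $I$, this coefficient in $P$ equals
\[
k!\,(-1)^{k(k+1)/2}\,z_J/\sV_J .
\]
Thus $P\ne0$, and its squarefree monomials are supported on cliques.

We show that $\partial^\beta P=0$ whenever $|\beta|=k$ and $J=\supp\beta\notin\Delta$, by downward induction on $|J|$. The case $|J|=k$ has just been treated. Otherwise some $\beta_i\ge2$. Choose $\theta\in\Theta$ with $\theta_i=1$ and $\theta_j=0$ for $j\in J\setminus i$. Writing $\partial_\theta$ for the directional derivative, we get
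\[
0=\partial_\theta\,\partial^{\beta-e_i}P=\partial^\beta P+\sum_{j\in W\setminus J}\theta_j\,\partial^{\beta-e_i+e_j}P .
\]
Each multi-index in the sum has the larger non-clique support $J\cup j$. Hence $\partial^\beta P=0$.

\emph{Step 2: An exponential polynomial.} Choose $\lambda\in\R^W$ with $P(\lambda)\ne0$, and scale $P$ so that $\partial_\lambda^kP=k!\,P(\lambda)=1$. Since $P$ vanishes on $\Theta$, we have $\lambda\notin\Theta$. Choose a linear functional $t$ with $t|_\Theta=0$ and $t(\lambda)=1$, and define
\[
f_0(x)=e^{t(x)}\sum_{i=0}^k(\partial_\lambda^iP)\big(x-t(x)\lambda\big).
\]
Regard $t$, $P$ and $f_0$ as functions on $\R^m$ that depend only on $x_W$, and put $\Lambda=\{v\in\R^m:v_W\in\Theta+\R\lambda\}$. Then
\begin{equation}\label{eq:shift}
f_0(0)=1,\qquad f_0(x+v)=e^{t(v)}f_0(x)\quad\text{for }v\in\Lambda .
\end{equation}
Expand the exponential. For $0\le n\le k$, the homogeneous part of $f_0$ of degree $k-n$ is
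\[
\sum_{a=0}^{k-n}\frac{t(x)^a}{a!}\,(\partial_\lambda^{a+n}P)\big(x-t(x)\lambda\big)=(\partial_\lambda^nP)(x),
\]
by Taylor's formula. Its monomials are supported on cliques. So $\partial^\beta f_0(0)=0$ whenever $|\beta|\le k$ and $\supp\beta\notin\Delta$. By \eqref{eq:shift}, these derivatives vanish on all of $\Lambda$.

Put $f=f_0-M|x|^2$, with $M$ so large that $-\nabla^2f\succeq\mathbf I$ on $[-1,1]^m$. The quadratic term is a clique sum and does not affect derivatives with non-clique support. Further differentiation preserves non-clique support. Taylor's theorem for $\partial^\beta f$ about the nearest point of $\Lambda$ therefore gives (a).

\emph{Step 3: Separation from clique sums.} For each $A\in\Delta$ we have $|A\cap W|\le k$. Hence there is a vector $v^A$, supported on $W$ and lying in $\lambda+\Theta$, that vanishes on $A$. It satisfies $v^A\in\Lambda$ and $t(v^A)=1$. Fix $\tau>0$ with $\tau\sum_A|v^A|\le1/4$, and put $N=|\Delta|$.

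Let $\mathsf D$ be the product over $A\in\Delta$ of the difference operators $g\mapsto g(\cdot+\tau v^A)-g$. For $x\in\frac14\E(r)$, the $2^N$ translates of $x$ that enter $\mathsf Dg(x)$ all lie in $\frac12\E(r)$. If a clique sum $s$ is finite at these points, then $\mathsf Ds(x)=0$, because the factor indexed by $A$ annihilates $s_A$. By \eqref{eq:shift},
\[
\mathsf D(f-s)(x)=\mathsf Df_0(x)=(e^\tau-1)^Nf_0(x).
\]
Since $f_0=e^t$ on $\Lambda$, the right side is at least some $c_1>0$, uniformly for $r\le r_0$, once $r_0$ is small.

Thus, for every $x\in\frac14\E(r)$, one of the $2^N$ translates satisfies $|f-s|\ge2^{-N}c_1$. This also holds if $s=-\infty$ at one of them. So $2^N$ translates of the set $\{x\in\frac12\E(r):|f-s|\ge2^{-N}c_1\}$ cover $\frac14\E(r)$. That set has volume at least $2^{-N}4^{-m}\vol\E(r)$, which proves (b).

For (c), let $p$ factorize on $\E(r)$, and apply (b) to $s=\log p+\log\int_{\E(r)}e^f$. On the resulting set, $|p-p_r|\ge(1-e^{-c})\,p_r$. Since $f$ is bounded on the cube, $p_r$ is at least a constant multiple of $1/\vol\E(r)$. Integrating, and decreasing $c$, completes the proof.
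\end{proof}

\end{document}
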